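# Instance-Optimal Contextual Bandit with Compatibility Condition on Near-Optimal Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual bandits with an unknown context distribution, with sparse linear rewards as the main case. Work on Lasso bandits has produced ever weaker sufficient conditions for $\mathrm{poly}\log(dT)$ regret, including compatibility on the optimal arm combined with a margin condition. We determine the weakest condition under which such regret can be both achieved and certified from the data, and we do the same for every other rate.

To each instance we attach a number $\Gamma_T$ that measures how well near-optimal policies observe the directions that matter for decisions. One algorithm attains and certifies regret $\mathcal O((1+\Gamma_T)\,s\log(dT)\log T)$ on every instance. It needs no compatibility, diversity or margin assumption, and the factor multiplying $\Gamma_T$ does not depend on the number of arms. Conversely, any algorithm whose certificate is valid for three times the sparsity and a constant multiple of the norm must report $\Omega(\Gamma_T)$, up to an additive constant, even if it was designed for that instance.

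The results extend to every finite reward class $\mathcal F$, with $\log(|\mathcal F|T)$ in place of $s\log(dT)$. They bound the regret by a decision-estimation coefficient evaluated at the true model alone.

## 1 Introduction

In a sparse linear contextual bandit, an agent repeatedly sees $K$ feature vectors in $\mathbb R^d$ and picks one. The expected reward is linear in the chosen vector, with an unknown $s$-sparse parameter $\beta^*$. A central goal is regret that is poly-logarithmic in both the dimension $d$ and the horizon $T$.

This goal requires conditions on the contexts. Earlier analyses combine an eigenvalue or compatibility condition with anti-concentration (Li et al., 2021; Chakraborty et al., 2023), or with relaxed symmetry and balanced covariance (Oh et al., 2021; Ariu et al., 2022). Lee, Hwang and Oh (2025) showed that these combinations imply compatibility on the optimal arm, and that this condition and a margin condition suffice.

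Their result leaves two issues open. First, it does not say what is necessary. Second, Lee et al. point out that the older conditions cannot be verified in practice, so an algorithm that relies on them may fail without warning. We show that their own condition has this defect too.

Without some requirement of verification, no single instance is hard, because an algorithm that guesses $\beta^*$ correctly has no regret. We therefore ask the agent to report a valid upper bound on its own regret.

**Question:** *What is the smallest regret that can be achieved and certified on a given instance, and can one algorithm attain it on all instances?*

We answer both parts, up to a factor $s\log(dT)\log T$ and a constant-factor enlargement of the model. The answer modifies compatibility on the optimal arm in two ways. The optimal policy is replaced by the most informative $\varepsilon$-optimal policy. Its Gram matrix is tested only on directions whose effect on decisions exceeds $\varepsilon$.

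The contributions are the following.

- We define the complexity $\Gamma_T$ of an instance and bound it under the usual kinds of assumptions. We also give an instance that satisfies the assumptions of Lee et al. but on which poly-logarithmic regret cannot be certified (Theorem 1).
- We propose `PS-Design`, whose regret and certificate are governed by $\Gamma_T$ on every instance (Theorem 2). Its only inputs are the model class, the horizon and the confidence level.
- We prove a matching lower bound on every instance (Theorem 3). Thus our condition is necessary as well as sufficient for certified poly-logarithmic regret.
- We prove a convexity lemma (Lemma 5) which shows that *finding* a good policy costs little more than *verifying* one. It involves neither the dimension nor the number of arms.

The results are statistical. For the sparse model the algorithm takes time $K(dT)^{\mathcal O(s)}$, and its constants are far too large for practical use.

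### 1.1 Related Literature

**Table 1.** Special cases of Theorem 2, with $L=s\log(dT)$ and distributional constants suppressed. The last column is one algorithm with one tuning.

| Condition | Earlier bound | `PS-Design` |
|---|---|---|
| None | $\tilde{\mathcal O}(\sqrt{KsT})$ (Foster and Rakhlin, 2020) | $\sqrt{KLT}\log T$ |
| Some policy is compatible | $\tilde{\mathcal O}((sT)^{2/3})$, fixed arms (Hao et al., 2020b) | $(sL)^{1/3}T^{2/3}\log T$ |
| Optimal arm is compatible†, 1-margin | $K^2s^3L+sL\log T$ (Lee et al., 2025) | $sL\log T$ |
| Relaxed symmetry, balanced covariance, minimum gap | Compatibility also needed (Ariu et al., 2022) | $KL\log T$ |
| **Any instance** | | $(1+\Gamma_{T/L})L\log T$ |

† Lee et al. test the cone around the true support. We test all $2s$-sparse vectors, and Theorem 1(e) explains why a change is needed. The factor $K^2$ is the worst case of their squared compatibility ratio.

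Forced sampling for the Lasso was introduced by Bastani and Bayati (2020). Conditions on the features of the optimal arm also appear in Foster et al. (2018), Hao et al. (2020a) and Papini et al. (2021). For general reward classes, Foster et al. (2021b) bound the regret by disagreement coefficients. Their lower bounds hold for a worst-case problem with a given coefficient, rather than for each instance.

The classical theory of instance optimality is asymptotic (Graves and Lai, 1997). Wagenmaker and Foster (2023) attain the Graves–Lai constant in finite time. Their bound has an additional term, controlled by a second complexity measure, for learning the optimal allocation. We give up the exact constant and obtain a bound with no such term. Li et al. (2022) study instance-optimal sample complexity for contextual bandits.

The closest complexity measure is the constrained decision-estimation coefficient (DEC) of Foster, Golowich and Han (2023), which builds on Foster et al. (2021a). See Qin and Zhang (2026) for a recent variant. Up to constants, $\Gamma_T$ is a constrained DEC (Remark 1). The regret bounds in that theory maximize over reference models and describe the hardest instance of a class. Ours uses only the true model as the reference. To our knowledge, no such bound was known for sparse or general contextual bandits. Certificates of performance were studied by Dann et al. (2019).

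The algorithm uses several known ideas:

- Running the experiment that would best confirm the current guess goes back to Chernoff (1959), and drawing the guess from a posterior to Thompson (1933).
- Zanette et al. (2021) compute designs from unlabeled contexts.
- Our design routine is multiplicative weights for fractional covering (Plotkin et al., 1995; Devanur et al., 2011).
- Lemma 4 is the usual exponential-weights argument (see Zhang, 2022).

## 2 Preliminaries

**Notations.** We write $[K]=\{1,\dots,K\}$, $e_i$ for the standard basis vectors, and $\Theta(s,b)=\{\theta\in\mathbb R^d:\|\theta\|_0\le s,\ \|\theta\|_1\le b\}$. Ties are broken by the smallest index. We use $\inf\emptyset=\infty$ and $1/\infty=0$.

**Problem Setting.** In round $t\in[T]$, with $T\ge2$, the agent sees a context $X_t=(x_{t,1},\dots,x_{t,K})$. The contexts are i.i.d. from an unknown distribution $\mathcal D$. The agent picks $a_t\in[K]$ and observes $y_t=x_{t,a_t}^\top\beta^*+\eta_t$. The noise is $1$-sub-Gaussian given the past, $X_t$ and $a_t$. The agent knows a set $\Theta$ that contains $\beta^*$. An *instance* is a pair $(\mathcal D,\beta^*)$.

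For any $\theta\in\mathbb R^d$, define

$$h(\theta;X)=\max_k x_k^\top\theta,\qquad \Delta_\theta(X,k)=h(\theta;X)-x_k^\top\theta,\qquad R_t(\theta)=\sum_{\tau\le t}\Delta_\theta(X_\tau,a_\tau).$$

The regret is $R_T(\beta^*)$. A *policy* $p$ maps contexts measurably to distributions on $[K]$. For $X\sim\mathcal D$ and $a\sim p(X)$, let

$$r_\theta(p)=\mathbb E\,\Delta_\theta(X,a),\qquad \|v\|_p^2=\mathbb E\,(x_a^\top v)^2 .$$

Both quantities are linear in $p$. The second is the quadratic form of the Gram matrix of $p$. The greedy policy for $\theta$ is $\pi_\theta$, and $\pi^*=\pi_{\beta^*}$.

The sparse model is $\Theta=\Theta(s,1)$. The setting also contains every realizable contextual bandit with a finite class $\mathcal F$ of mean rewards in $[-1,1]$. Give arm $k$ the features $(f(\text{context},k))_{f\in\mathcal F}$, and take $\Theta=\{e_f:f\in\mathcal F\}$.

**Certificates.** A *certificate* is a nondecreasing sequence $\widehat R_t$, where $\widehat R_t$ is computed from the first $t$ rounds. It is *honest over a set $\Theta'$ at level $\delta$* if, under $\mathcal D$,

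$$\mathbb P_\beta\big(R_t(\beta)\le\widehat R_t\ \text{ for all }t\le T\big)\ge1-\delta\qquad\text{for every }\beta\in\Theta'.$$

### 2.1 Assumptions

The algorithm needs only the following normalization.

**Assumption 1 (Boundedness).** Every feature vector satisfies $\|x\|_\infty\le1$, and every $\theta\in\Theta$ satisfies $\|\theta\|_1\le1$.

The directions that we test are

$$\mathcal V=\{c(\theta-\theta'):\theta,\theta'\in\Theta,\ |c|\le6\}.$$

In the sparse model, $\mathcal V\subset\Theta(2s,12)$ and $\Theta+\mathcal V\subset\Theta(3s,13)$.

**Definition 1 (Relevance of a direction).** Let

$$j_\theta(v;X)=\tfrac12\big(h(\theta+v;X)+h(\theta-v;X)\big)-h(\theta;X),\qquad J_\theta(v)=\mathbb E\,j_\theta(v;X).$$

Expanding the definitions gives, for every arm $k$,

$$\Delta_{\theta+v}(X,k)+\Delta_{\theta-v}(X,k)=2\Delta_\theta(X,k)+2j_\theta(v;X).\tag{1}$$

So $J_\theta(v)$ is the average loss per round of the best policy that treats $\theta+v$ and $\theta-v$ alike.

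**Definition 2 (Compatibility on near-optimal policies).** The *compatibility profile* and the *complexity* of an instance are

$$\psi(\varepsilon)=\sup_{p:\ r_{\beta^*}(p)\le\varepsilon}\ \ \inf_{v\in\mathcal V:\ J_{\beta^*}(v)>\varepsilon}\|v\|_p^2,\qquad\quad \Gamma_n=\sup_{\varepsilon>0}\ \varepsilon\min\Big\{n,\frac1{\psi(\varepsilon)}\Big\}.$$

The instance satisfies the *compatibility condition on near-optimal policies* with constant $\kappa$ if $\psi(\varepsilon)\ge\varepsilon/\kappa$ for all $\varepsilon>\kappa/T$. This is equivalent to $\Gamma_T\le\kappa$.

**Discussion of the definitions.** An $\varepsilon$-optimal policy needs about $1/\psi(\varepsilon)$ rounds to test all directions of relevance above $\varepsilon$. Those rounds may cost $\varepsilon/\psi(\varepsilon)$. The complexity $\Gamma_T$ is the largest such cost within the horizon. Margin conditions enter only by making $J_{\beta^*}$ small, and diversity conditions only by making $\|v\|_p$ large.

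To compare with earlier conditions, let $\Delta(X)$ be the gap between the best and second-best arm under $\beta^*$.

- The *$\alpha$-margin condition* is $\mathbb P(\Delta(X)\le u)\le(u/\Delta_*)^\alpha$ for all $u>0$.
- The *minimum gap condition* is $\Delta(X)\ge\Delta_*$ almost surely.
- A policy $p$ is *$\phi$-compatible* if $\|v\|_p^2\ge\phi^2\|v\|_1^2/s$ for all $2s$-sparse $v$. A minimum $2s$-sparse eigenvalue of $2\phi^2$ suffices.

**Theorem 1.** *Let $\Theta=\Theta(s,1)$.*

*(a) Every instance has $\Gamma_T\le\sqrt{KT}$.*

*(b) If $\pi^*$ is $\phi$-compatible and the $\alpha$-margin condition holds with $\alpha\in[0,1]$, then*

$$\Gamma_T\le(2/\Delta_*)^\alpha\,(s/\phi^2)^{(1+\alpha)/2}\,T^{(1-\alpha)/2}.$$

*(c) If the minimum gap condition holds and the uniform policy satisfies $\|v\|_{\rm unif}^2\le C_*\|v\|_{\pi^*}^2$ on $\mathcal V$, then $\Gamma_T\le2C_*K/\Delta_*$.*

*(d) If some policy is $\phi$-compatible, then $\Gamma_T\le(12s/\phi^2)^{1/3}T^{2/3}$. If the minimum gap condition also holds, then $\Gamma_T\le48s/(\phi^2\Delta_*^2)$.*

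*(e) For $d\ge2$ there is an instance with $K=3$, $\|\beta^*\|_0=1$, minimum gap $1/2$, and optimal-arm compatibility constant $1$ in the sense of Lee et al., for which $\Gamma_T\ge\frac2{25}\min\{d-1,\lfloor\sqrt T\rfloor\}$.*

**Discussion of Theorem 1.** In (b), a margin exponent above $1$ implies the condition with exponent $1$. The domination in (c) follows from relaxed symmetry and balanced covariance (Oh et al., 2021, Lemma 10), and it requires no eigenvalue bound.

Part (d) applies even when the optimal arm gives no information. An example is $\beta^*=e_1$, $x_1=0$ and $x_2=(-1,z)$, with $z$ uniform on $\{\pm1\}^{d-1}$.

By part (e) and Theorem 3 below, the poly-logarithmic guarantee of Lee et al. cannot always be certified. Their theorem depends on trusting the assumption. The proof of Theorem 1 is in Appendix B.

## 3 Posterior Sampling of Designs

### 3.1 Algorithm: `PS-Design`

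Let $\Theta_0\subset\Theta$ be a finite $(1/T)$-net in $\ell_1$. Set

$$M=|\Theta_0|,\qquad \mathcal U=\Theta_0-\Theta_0,\qquad L=\lceil\log(10M^3T/\delta)\rceil.$$

For the sparse model, round each coordinate toward zero to a multiple of $1/(sT)$. This gives $M\le(d(2sT+1))^s$, so $L=\mathcal O(s\log(dT)+\log(1/\delta))$. For a finite class, take $\Theta_0=\Theta$.

Each candidate $\theta$ receives a *design*: a policy that would be cheap and informative if $\theta$ were true. Algorithm 1 computes it from stored contexts, without rewards.

> **Algorithm 1: `Design`**
>
> **Input:** candidate $\theta$, directions $\mathcal B\subset\mathcal U$, tolerance $\varepsilon$, contexts $X_1,\dots,X_N$.
>
> 1. Set $Q=200L$, $\rho=Q/N$, and $S_0(u)=0$ for all $u\in\mathcal U$.
> 2. For $t=1,\dots,N$:
>    - Call step $t$ *active* if $S_{t-1}(u)<Q$ for some $u\in\mathcal B$.
>    - If it is active, let $w_t(u)\propto e^{-S_{t-1}(u)}$ be a distribution on $\mathcal B$, and define
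>    $$\pi^{(t)}(X)=\arg\max_k\Big\{\tfrac14\,\mathbb E_{u\sim w_t}(x_k^\top u)^2-\tfrac{6\rho}{\varepsilon}\,\Delta_\theta(X,k)\Big\}.$$
>    - If it is not active, let $\pi^{(t)}=\pi_\theta$.
>    - With $k_t=\pi^{(t)}(X_t)$, set $S_t(u)=S_{t-1}(u)+\frac14(x_{t,k_t}^\top u)^2$.
> 3. Return the uniform mixture $p_\theta$ of $\pi^{(1)},\dots,\pi^{(N)}$. Call $\theta$ *admissible* if $S_N(u)\ge Q$ for all $u\in\mathcal B$.

The main algorithm samples a candidate and plays its design. It keeps a confidence set $W$ and a tolerance $\varepsilon$. It halves $\varepsilon$ when the members of $W$ agree closely enough about decisions.

> **Algorithm 2: `PS-Design` (Posterior Sampling of Designs)**
>
> Initialize $W=\Theta_0$ and $\varepsilon=1$. For $n=1,2,4,\dots$, run the following epoch with $N=10^6Ln$. Stop after round $T$.
>
> 1. *Greedy stage.* Play $\pi_\theta$ for $2N$ rounds, for an arbitrary $\theta\in W$. For all $\theta$ and $v$, let $\hat J_\theta(v)$ be the average of $j_\theta(v;X_t)$ over the first $N$ of these contexts.
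> 2. *Design.* For each $\theta\in W$, run Algorithm 1 on the other $N$ contexts with $\mathcal B_\theta=\{u\in\mathcal U:\hat J_\theta(6u)>5\varepsilon\}$. Let $\mathcal A\subset W$ be the set of admissible candidates.
> 3. *Sampling stage.* For $N$ rounds, draw $\theta_t\sim\nu_t$ and play $p_{\theta_t}$. Here $\nu_t(\theta)\propto e^{-\ell(\theta)/4}$ on $\mathcal A$, and $\ell(\theta)=\sum_\tau(y_\tau-x_{\tau,a_\tau}^\top\theta)^2$ sums over the completed rounds of this stage. If $\mathcal A$ is empty, keep playing the greedy policy for these rounds.
> 4. *Update.* Replace $W$ by $\{\theta\in W:\ell(\theta)\le\min_W\ell+8L\}$.
> 5. *Test.* If $\hat J_\theta(\theta'-\theta)\le221\varepsilon$ for all $\theta,\theta'\in W$, replace $\varepsilon$ by $\varepsilon/2$.
>
> **Certificate:** $\widehat R_t=4L+4000\sum_{\tau\le t}\varepsilon_\tau$, where $\varepsilon_\tau$ is the tolerance in force in round $\tau$.

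### 3.2 Regret Bound of `PS-Design`

**Theorem 2 (Regret bound of `PS-Design`).** *There is a universal constant $C$ such that the following holds under Assumption 1. For every instance with $\beta^*\in\Theta$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R_t(\beta^*)\le\widehat R_t\ \text{ for all }t\le T,\qquad\text{and}\qquad\widehat R_T\le C\,(1+\Gamma_{T/L})\,L\log T.$$

**Discussion of Theorem 2.** The bound holds at every horizon. It has no additive term polynomial in $d$, $K$ or an inverse gap. Combining it with Theorem 1 gives Table 1.

For example, take $\delta=1/T$. If the optimal policy is $\phi$-compatible and the $1$-margin condition holds, the regret is

$$\mathcal O\Big(\Big(1+\frac{s}{\phi^2\Delta_*}\Big)\,s\log(dT)\log T\Big)$$

for any number of arms. The algorithm knows neither $\phi$ nor $\Delta_*$. If these conditions fail, the same run still has regret $\tilde{\mathcal O}(\sqrt{KsT})$ and a valid certificate.

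**Remark 1 (The DEC at the true model).** For real $n>0$, define

$$\mathrm{dec}_n=\inf_p\ \sup\big\{r_{\beta^*+v}(p):v\in\mathcal V,\ \|v\|_p^2\le1/n\big\}.$$

This is the squared-error version of the constrained DEC of the class $\beta^*+\mathcal V$, with reference model $\beta^*$. Appendix A shows that $\Gamma_T\le\sup_{n\le T}n\,\mathrm{dec}_n\le4\Gamma_T$.

The lower bound applies to each instance separately.

**Theorem 3 (Lower bound).** *Let the noise be standard Gaussian, and fix an instance with $\Gamma_T\ge30000$. Consider any algorithm, which may depend on $\mathcal D$, $\beta^*$ and $T$.*

*(a) There are $n\le T$ and $\beta'\in\beta^*+\mathcal V$ such that $\mathbb E_{\beta'}R_n(\beta')\ge\Gamma_T/1000$, while the laws of the first $n$ rounds under $\beta^*$ and $\beta'$ are within total variation distance $1/10$.*

*(b) If the algorithm has a certificate that is honest over $\beta^*+\mathcal V$ at level $1/20$, then*

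$$\mathbb P_{\beta^*}\big(\widehat R_T\ge\Gamma_T/250\big)\ge1/2.$$

**Corollary 1.** *Let the noise be standard Gaussian.*

*(i) Suppose that some algorithm as in Theorem 3(b) reports $\widehat R_T\le P$ with probability above $1/2$ on an instance. Then the instance satisfies Definition 2 with $\kappa=\mathcal O(1+P)$. On that instance, `PS-Design` achieves and certifies regret $\mathcal O((1+P)L\log T)$ with probability at least $1-\delta$.*

*(ii) For every $\mathcal D$, `PS-Design` with $\delta=1/T$ satisfies*

$$\sup_{\beta\in\Theta}\mathbb E_\beta R_T(\beta)\ \le\ \mathcal O(L\log T)\Big(1+\inf_{\rm Alg}\ \sup_{\beta\in\Theta+\mathcal V}\mathbb E^{\rm Alg}_\beta R_T(\beta)\Big).$$

*The infimum is over all algorithms, including those that know $\mathcal D$ and issue no certificate.*

*Proof.* Bound $\Gamma_T$ by Theorem 3(b) for (i), and by Theorem 3(a) for (ii). Then apply Theorem 2 with $\Gamma_{T/L}\le\Gamma_T$. In (ii), the failure event adds at most $2$ to the expected regret. ∎

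**Discussion of Theorem 3.** In the sparse model, Definition 2 with $\kappa=\mathrm{poly}(s,\log dT)$ is sufficient for certifying $\mathrm{poly}(s,\log dT)$ regret honestly over $\Theta(s,1)$. It is necessary for doing so honestly over $\Theta(3s,13)$. In this sense it is the weakest verifiable condition.

Part (a) does not mention certificates. An algorithm can do much better than $\Gamma_T$ on an instance only by incurring regret of order $\Gamma_T$ on another instance that it cannot tell apart from the first.

**Remark 2 (Combining with unverifiable assumptions).** Fix a budget $P$ and run `PS-Design` until its certificate is about to exceed $P$. Then start any other algorithm, such as `FS-WLasso` of Lee et al. With probability at least $1-\delta$, this adds at most $P$ to the regret of that algorithm, and no switch occurs if the bound in Theorem 2 is at most $P$. With a sufficiently large poly-logarithmic budget, the combination has poly-logarithmic regret whenever their conditions or ours hold. By the example after Theorem 1, this requirement is strictly weaker than theirs.

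Two features of Theorem 2 cannot be dropped: the use of all differences $\theta-\theta'$ in $\mathcal V$, and the dependence on the size of the class.

**Proposition 1.** *Let the noise be standard Gaussian.*

*(a) Let $T=m^2$, with $m\ge16$ even. There are $\mathcal D$ and a class $\Theta$ of size $m$ for which every algorithm has worst-case expected regret at least $\sqrt T/32$. Yet every $\beta^*\in\Theta$ would have $\Gamma_T\le1$ if $\mathcal V$ were replaced by $\{c(\theta-\beta^*):\theta\in\Theta,\ |c|\le6\}$.*

*(b) For $T\ge\log d$, there are $\mathcal D$ and a class $\Theta$ of size $d$ with $\Gamma_T\le1/4$ for every $\beta^*\in\Theta$, for which every algorithm has worst-case expected regret at least $\frac14\log d-1$.*

### 3.3 Technical Challenges and Sketch of Proofs

The profile $\psi$ describes an agent who is told $\beta^*$ and only has to check it. Proposition 1(a) shows that searching can be much harder than checking. The analysis has to overcome three difficulties.

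The first is that the design of a wrong candidate could be expensive. Identity (1) bounds its regret under $\theta'$ by twice its regret under $\theta$, plus $2J_\theta(\theta'-\theta)$. The test keeps this last quantity at $\mathcal O(\varepsilon)$ throughout $W$.

The second is that designs depend on the unknown distribution $\mathcal D$. Algorithm 1 learns them from $\mathcal O(Ln)$ contexts, whatever the values of $K$ and $d$. It succeeds for the net point next to $\beta^*$ once $n>1/\psi(\varepsilon)$.

The third and main difficulty is that the design of $\theta$ covers the directions relevant *at $\theta$*. These may differ from the directions relevant at $\beta^*$, and the algorithm may never sample $\beta^*$.

To handle this, we use the fact that exponential weights has total prediction error $\mathcal O(L)$. In some round there are therefore two candidates $\theta_1,\theta_2$ such that neither design detects the error of the other candidate. The optimal value is a convex function of the parameter. It must then be nearly affine on the two segments

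$$\theta_1+[-2,2]\,(\theta_2-\beta^*)\qquad\text{and}\qquad\theta_2+[-2,2]\,(\theta_1-\beta^*).$$

These segments cross, and their convex hull contains $\beta^*$. Convexity now transfers the guarantees of the two designs to $\beta^*$. This step is the reason that $\mathcal V$ contains all differences. The full proof is in Appendix C.

## 4 Conclusion

Compatibility on near-optimal policies determines the regret that can be certified on each instance of a stochastic contextual bandit. The characterization holds up to a factor $L\log T$ and the enlargement from $\Theta$ to $\Theta+\mathcal V$, and one algorithm attains it without knowing the context distribution. We leave open the exact logarithmic factors, and which instances admit the same guarantee in time polynomial in $s$.

# Appendix

## A Basic Properties

The function $h(\cdot;X)$ is convex and satisfies $|h(\theta+v;X)-h(\theta;X)|\le\max_k|x_k^\top v|\le\|v\|_1$. Together with (1), this gives four facts.

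- **(P1)** $0\le j_\theta(v;X)\le\max_k|x_k^\top v|\le\|v\|_1$.
- **(P2)** $J_\theta(cv)\le J_\theta(v)$ for $|c|\le1$, because $J_\theta$ is even and convex.
- **(P3)** $r_{\theta+v}(p)+r_{\theta-v}(p)=2r_\theta(p)+2J_\theta(v)$, and all terms are nonnegative.
- **(P4)** Replacing $\theta$ by $\theta'$ changes each of $r_\theta(p)$ and $J_\theta(v)$ by at most $2\|\theta-\theta'\|_1$.

**Proof of the claim in Remark 1.** Suppose that $\mathrm{dec}_n<\varepsilon$, and let $p$ witness this. Taking $v=0$ gives $r_{\beta^*}(p)<\varepsilon$. By (P3), every $v\in\mathcal V$ with $\|v\|_p^2\le1/n$ has $J_{\beta^*}(v)<\varepsilon$. Hence $\psi(\varepsilon)\ge1/n$. It follows that $\mathrm{dec}_n\ge\varepsilon$ for all $n<\min\{T,1/\psi(\varepsilon)\}$, which gives the first inequality.

Conversely, $\psi(\varepsilon)>1/n$ implies $\mathrm{dec}_n\le4\varepsilon$ by (P3). So if $n\le T$ and $\varepsilon<\mathrm{dec}_n/4$, then $\psi(\varepsilon)\le1/n$ and $\Gamma_T\ge n\varepsilon$. This gives the second inequality. ∎

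## B Proof of Theorem 1

We drop the subscript $\beta^*$ and write $w=\max_k|x_k^\top v|$. If $\Delta(X)\ge2w$, the best arm remains best under $\beta^*\pm v$, so $j(v;X)=0$. By (P1),

$$j(v;X)\le w\,\mathbf 1\{\Delta(X)<2w\}.\tag{2}$$

We also use $\min\{T,1/\psi\}\le T^{1-c}\psi^{-c}$ for $c\in[0,1]$.

**(a)** We use inverse gap weighting (Abe and Long, 1999). Write $\Delta_k=\Delta_{\beta^*}(X,k)$. Let $p$ give each arm mass $\varepsilon/(K(\varepsilon+\Delta_k))$, and add the remaining mass to a best arm. Then $r(p)\le\varepsilon$. The inequality $y-a\le y^2/(4a)$, with $a=\Delta_k+\varepsilon/2$, gives

$$j(v;X)\le\max_k\big(|x_k^\top v|-\Delta_k\big)\le\frac\varepsilon2+\sum_k\frac{(x_k^\top v)^2}{2(\varepsilon+\Delta_k)}.$$

Hence $J(v)\le\varepsilon/2+K\|v\|_p^2/(2\varepsilon)$, and so $\psi(\varepsilon)\ge\varepsilon^2/K$. Take $c=1/2$.

**(b)** By (2) and the margin condition, $J(v)\le(2/\Delta_*)^\alpha\|v\|_1^{1+\alpha}$. The choice $p=\pi^*$ therefore gives

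$$\psi(\varepsilon)^{(1+\alpha)/2}\ge(\phi^2/s)^{(1+\alpha)/2}\,(\Delta_*/2)^\alpha\,\varepsilon .$$

Take $c=(1+\alpha)/2$.

**(c)** By (2), $j(v;X)\le2w^2/\Delta_*$. Thus $J(v)\le2K\|v\|_{\rm unif}^2/\Delta_*\le2C_*K\|v\|_{\pi^*}^2/\Delta_*$. Take $p=\pi^*$ and $c=1$.

**(d)** Since $J\le12$ on $\mathcal V$, only $\varepsilon<12$ matters. Let $p$ follow the compatible policy with probability $\varepsilon/12$, and $\pi^*$ otherwise. Gaps are at most $2$, so $r(p)\le\varepsilon$. Moreover $\|v\|_p^2\ge\varepsilon\phi^2\|v\|_1^2/(12s)$.

If $J(v)>\varepsilon$, then $\|v\|_1>\varepsilon$, and $c=1/3$ gives the first bound. Under the minimum gap condition, (2) also gives $\|v\|_1>\Delta_*/2$, and $c=1$ gives the second.

**(e)** Let $m=\min\{d-1,\lfloor\sqrt T\rfloor\}$ and $\beta^*=e_1/2$. Take $x_1=e_1$, $x_2=e_I$ and $x_3=0$, with $I$ uniform on $\{2,\dots,m+1\}$. Arm 1 is always best, with gap $1/2$. Its Gram matrix is $e_1e_1^\top$. Its compatibility constant on the support $\{1\}$ is a minimum of ratios $v^\top e_1e_1^\top v/v_1^2$, so it equals $1$.

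Put $\varepsilon=1/(2m)$. For $2\le i\le m+1$, the direction $v_i=\frac52e_i\in\mathcal V$ has $J(v_i)=1/m>\varepsilon$. A policy with $r(p)\le\varepsilon$ plays arm 2 with probability at most $1/m$. So some $i$ has $\|v_i\|_p^2\le25/(4m^2)$. Therefore $\Gamma_T\ge\varepsilon\cdot4m^2/25=2m/25$. ∎

## C Regret Bound of `PS-Design`

Fix $\beta^\circ\in\Theta_0$ with $\|\beta^\circ-\beta^*\|_1\le1/T$. The tolerance is halved at most once per epoch, so $\varepsilon\ge1/n$. In every epoch whose greedy stage is completed,

$$N\varepsilon\ge10^6L,\qquad\varepsilon\ge2/T,\qquad\rho=\frac{200L}{N}=\frac1{5000n}.\tag{3}$$

We also have $L\ge1+\log M^2$ and $L\ge3$.

### C.1 High Probability Events

**Lemma 1.** *Let $Y_t\in[0,B]$ be adapted, with conditional means $\bar Y_t$. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-L}$:*

$$\sum_{\tau\le t}Y_\tau\le2\sum_{\tau\le t}\bar Y_\tau+BL,\qquad\qquad\sum_{\tau\le t}\bar Y_\tau\le2\sum_{\tau\le t}Y_\tau+2BL.$$

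*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum_\tau(Y_\tau-2\bar Y_\tau)/B$ and $\exp\sum_\tau(\bar Y_\tau/2-Y_\tau)/B$ are supermartingales. Apply Ville's inequality. ∎

Lemmas 2, 3 and 4 below use at most $4M^3$, $M^3+M+1$ and $M+1$ events per epoch, respectively. Each event fails with probability at most $e^{-L}$, conditionally on the history before the rounds it concerns. The proof of Theorem 2 uses one more event.

There are at most $T$ epochs, so all these events hold together with probability at least $1-10M^3Te^{-L}\ge1-\delta$. **We work on their intersection from now on.** Each lemma refers to stages completed by round $T$.

**Lemma 2.** *For all $\theta\in\Theta_0$ and $v\in\mathcal U\cup6\,\mathcal U$, we have $\hat J_\theta(v)\le2J_\theta(v)+\varepsilon$ and $J_\theta(v)\le2\hat J_\theta(v)+\varepsilon$.*

*Proof.* Apply both parts of Lemma 1 to $j_\theta(v;X_t)\in[0,12]$, and use $24L/N\le\varepsilon$. ∎

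### C.2 Guarantees of the Designs

**Lemma 3.** *For every $\theta\in W$:*

*(i) $r_\theta(p_\theta)\le2\varepsilon$.*

*(ii) If $\theta$ is admissible, $u\in\mathcal U$ and $\|u\|_{p_\theta}^2<\rho$, then $J_\theta(6u)\le11\varepsilon$.*

*(iii) If $\theta=\beta^\circ$ and $\psi(\varepsilon)>1/n$, then $\theta$ is admissible.*

*Proof.* The set $\mathcal B_\theta$ is fixed before the contexts of Algorithm 1 are drawn. Hence $\pi^{(t)}$ is determined before $X_t$. The active steps form an initial segment $1,\dots,\tau$. For an active step, put

$$I_t=\tfrac14\,\mathbb E_{u\sim w_t}(x_{t,k_t}^\top u)^2,\qquad G_t=I_t-\tfrac{6\rho}\varepsilon\,\Delta_\theta(X_t,k_t).$$

For other steps, put $I_t=G_t=0$. The arm $k_t$ maximizes a score that is nonnegative at the greedy arm, and $|x^\top u|\le2$. Therefore $0\le G_t\le I_t\le1$.

Consider the potential $\Phi_t=\sum_{u\in\mathcal B_\theta}e^{-S_t(u)}$. It starts at $\Phi_0\le M^2$, and each active step gives $\Phi_t\le\Phi_{t-1}(1-I_t/2)$. If $\tau\ge1$, some $u\in\mathcal B_\theta$ has $S_{\tau-1}(u)<Q$, so $\Phi_\tau\ge e^{-Q-1}$. Consequently

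$$\sum_tI_t\le2(Q+1+\log M^2)\le4Q.\tag{4}$$

(i) Inactive steps have zero gap. Since $G_t\ge0$, (4) gives

$$\sum_t\Delta_\theta(X_t,k_t)\le\frac{4Q\varepsilon}{6\rho}=\frac23N\varepsilon.$$

The conditional means of these terms sum to $Nr_\theta(p_\theta)$. By Lemma 1 and (3), $Nr_\theta(p_\theta)\le\frac43N\varepsilon+4L\le2N\varepsilon$.

(ii) If $u\in\mathcal B_\theta$, admissibility and Lemma 1 give $Q\le S_N(u)\le\frac N2\|u\|_{p_\theta}^2+L$. This implies $\|u\|_{p_\theta}^2\ge\rho$. So a direction with $\|u\|_{p_\theta}^2<\rho$ lies outside $\mathcal B_\theta$, which means $\hat J_\theta(6u)\le5\varepsilon$. Lemma 2 gives the claim.

(iii) Choose a policy $p$ that witnesses $\psi(\varepsilon)>1/n$. By (P4) and (3), $r_{\beta^\circ}(p)\le2\varepsilon$.

If $u\in\mathcal B_{\beta^\circ}$, Lemma 2 gives $J_{\beta^\circ}(6u)>2\varepsilon$, and hence $J_{\beta^*}(6u)>\varepsilon$. Since $6u\in\mathcal V$,

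$$\tfrac14\|u\|_p^2\ge\frac1{144n}\ge24\rho.$$

On every context, $\pi^{(t)}$ scores at least as high as $p$. So at each active step the conditional mean of $G_t$ is at least $24\rho-\frac{6\rho}{\varepsilon}\cdot2\varepsilon=12\rho$.

If $\beta^\circ$ were not admissible, all $N$ steps would be active. Lemma 1 and (4) would then give $12Q=12\rho N\le8Q+2L$. This contradicts $Q=200L$. ∎

### C.3 Guarantees of the Sampling Stage

Let $q_t$ be the policy of round $t$, averaged over the draw of $\theta_t$. In the sampling stage, $q_t=\mathbb E_{\theta\sim\nu_t}p_\theta$ when $\mathcal A\ne\emptyset$. Let $W'$ denote the updated confidence set. Sums in this subsection run over the sampling stage.

**Lemma 4.** *Suppose that $\beta^\circ\in W$.*

*(i) We have $\beta^\circ\in W'$, and $\sum_t\|\theta-\beta^\circ\|_{q_t}^2\le64L$ for every $\theta\in W'$.*

*(ii) If $\beta^\circ\in\mathcal A$, then $\sum_t\mathbb E_{\theta\sim\nu_t}\|\theta-\beta^\circ\|_{q_t}^2\le32L$.*

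*Proof.* Write $x=x_{t,a_t}$ and $\omega=x^\top(\theta-\beta^\circ)\in[-2,2]$. The excess loss in round $t$ is

$$D_t(\theta)=(y_t-x^\top\theta)^2-(y_t-x^\top\beta^\circ)^2=\omega^2-2\omega\eta_t-2\omega\,x^\top(\beta^*-\beta^\circ).$$

Conditionally on the past and on $x$, sub-Gaussianity gives

$$\mathbb E\,e^{-D_t(\theta)/4}\le e^{1/T-\omega^2/8}\le e^{1/T}(1-\omega^2/16).$$

Let $\mu_t$ be any distribution on $\Theta_0$ that is determined before round $t$. Put

$$Z_t=\mathbb E_{\theta\sim\mu_t}e^{-D_t(\theta)/4},\qquad E_t=\mathbb E_{\theta\sim\mu_t}\|\theta-\beta^\circ\|_{q_t}^2.$$

The conditional mean of $Z_te^{E_t/16-1/T}$ is at most $1$. Apply Markov's inequality to the product over $t$. With probability at least $1-e^{-L}$,

$$\tfrac1{16}\sum_tE_t\le-\sum_t\log Z_t+L+1.\tag{5}$$

For (i), let $\mu_t$ be the point mass at $\theta$, for each $\theta\in\Theta_0$. Then (5) implies

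$$\tfrac1{16}\sum_t\|\theta-\beta^\circ\|_{q_t}^2\le\tfrac14\big(\ell(\theta)-\ell(\beta^\circ)\big)+2L.$$

The left side is nonnegative, so $\ell(\beta^\circ)\le\ell(\theta)+8L$ for all $\theta$. Hence $\beta^\circ\in W'$. For $\theta\in W'$, the right side is at most $4L$.

For (ii), take $\mu_t=\nu_t$. The product telescopes:

$$\prod_tZ_t=\frac1{|\mathcal A|}\sum_{\theta\in\mathcal A}e^{-(\ell(\theta)-\ell(\beta^\circ))/4}\ge\frac1M.$$

Thus $\sum_tE_t\le16(\log M+L+1)\le32L$. ∎

### C.4 From Two Candidates to the True Parameter

**Lemma 5 (Crossing lemma).** *Let $\beta,u_1,u_2,v\in\mathbb R^d$, and put $\theta_i=\beta+u_i$. Suppose that*

$$J_{\theta_1}(2u_2),\quad J_{\theta_2}(2u_1),\quad J_{\theta_1}(2v),\quad J_{\theta_2}(2v)\ \le\ \zeta.$$

*Then $r_{\beta+v}(\pi_\beta)\le10\zeta$ and $r_{\beta-v}(\pi_\beta)\le10\zeta$.*

*Proof.* Let $g(z)=r_{\beta+z}(\pi_\beta)$. This function is convex and nonnegative, and $g(0)=0$. By (P3), for every $z$,

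$$g(u_i+z)+g(u_i-z)=2g(u_i)+2J_{\theta_i}(z).\tag{6}$$

We first bound $\gamma=g(u_1)+g(u_2)$. Observe that

$$\tfrac53u_1=\tfrac23(u_2+2u_1)+\tfrac13(u_1-2u_2).$$

Convexity and $g(0)=0$ give $g(\frac53u_1)\ge\frac53g(u_1)$. Therefore

$$5g(u_1)\le2g(u_2+2u_1)+g(u_1-2u_2).$$

Add the same inequality with the indices exchanged, and apply (6):

$$5\gamma\le2\big[g(u_1+2u_2)+g(u_1-2u_2)+g(u_2+2u_1)+g(u_2-2u_1)\big]\le4\gamma+8\zeta.$$

Hence $\gamma\le8\zeta$.

Next, $v$ is the average of the four points

$$u_1+2v,\qquad u_1-2u_2,\qquad u_2+2v,\qquad u_2-2u_1.$$

By (6), $g$ is at most $2g(u_1)+2\zeta$ at the first two points, and at most $2g(u_2)+2\zeta$ at the last two. So $g(v)\le\gamma+2\zeta\le10\zeta$. The same argument applies to $-v$, since $J_{\theta_i}$ is even. ∎

**Lemma 6.** *If $\beta^\circ\in W$ at the start of a completed epoch and $\psi(\varepsilon)>1/n$, then the test of that epoch passes.*

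*Proof.* By Lemma 3(iii), $\beta^\circ\in\mathcal A$. Fix $\theta\in W'$ and put $u=\theta-\beta^\circ$. By Lemma 4, some round $t$ of the sampling stage satisfies

$$\mathbb E_{\theta'\sim\nu_t}\|\theta'-\beta^\circ\|_{q_t}^2+\|u\|_{q_t}^2\le96L/N.$$

Keep the history fixed. Draw $\theta_1,\theta_2$ independently from $\nu_t$, and put $u_i=\theta_i-\beta^\circ$. Since $\|\cdot\|_p^2$ is linear in $p$,

$$\mathbb E\Big[\|u_2\|_{p_{\theta_1}}^2+\|u_1\|_{p_{\theta_2}}^2+\|u\|_{p_{\theta_1}}^2+\|u\|_{p_{\theta_2}}^2\Big]\le\frac{192L}N<\rho.$$

So there are admissible $\theta_1,\theta_2$ for which all four terms are below $\rho$. The vectors $u,u_1,u_2$ lie in $\mathcal U$. By Lemma 3(ii) and (P2), Lemma 5 applies with $\beta=\beta^\circ$, $v=3u$ and $\zeta=11\varepsilon$. Writing $g(z)=r_{\beta^\circ+z}(\pi_{\beta^\circ})$, we obtain

$$g\big(\pm3(\theta-\beta^\circ)\big)\le110\varepsilon\qquad\text{for every }\theta\in W'.$$

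Now let $\theta=\beta^\circ+u$ and $\theta'=\beta^\circ+u'$ lie in $W'$. Both $u'$ and $2u-u'=\frac23(3u)+\frac13(-3u')$ lie in the convex hull of $\pm3u$ and $\pm3u'$. By (P3) and convexity,

$$J_\theta(\theta'-\theta)=\tfrac12\big(g(u')+g(2u-u')\big)-g(u)\le110\varepsilon.$$

Lemma 2 gives $\hat J_\theta(\theta'-\theta)\le221\varepsilon$. ∎

### C.5 Proof of Theorem 2

**Invariant.** At the start of every epoch,

$$\beta^\circ\in W\qquad\text{and}\qquad J_\theta(\theta'-\theta)\le900\varepsilon\quad\text{for all }\theta,\theta'\in W.\tag{7}$$

This holds initially by (P1). Lemma 4(i) preserves the first part. If the test fails, $W$ can only shrink and $\varepsilon$ is unchanged, so the second part persists. If the test passes, Lemma 2 gives $J_\theta(\theta'-\theta)\le443\varepsilon\le900(\varepsilon/2)$ on the new set.

**Validity of the certificate.** By Lemma 3(i), every $q_t$ is a mixture of policies $p$ that each satisfy $r_\theta(p)\le2\varepsilon$ for some $\theta\in W$. For such a policy, (P3) and (7) give

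$$r_{\beta^\circ}(p)\le2r_\theta(p)+2J_\theta(\beta^\circ-\theta)\le1804\varepsilon.$$

By (P4), $r_{\beta^*}(q_t)\le1804\varepsilon_t+2/T$. Apply Lemma 1 to the gaps $\Delta_{\beta^*}(X_t,a_t)\in[0,2]$, whose conditional means are $r_{\beta^*}(q_t)$. For all $t\le T$,

$$R_t(\beta^*)\le3608\sum_{\tau\le t}\varepsilon_\tau+4+2L\le\widehat R_t.$$

**Size of the certificate.** The product $n\varepsilon$ starts at $1$. It is unchanged after a passed test and doubles after a failed one.

If a test fails, Lemma 6 gives $n\le1/\psi(\varepsilon)$. That epoch was completed, so also $n\le T/L$. Hence $n\varepsilon\le\Gamma_{T/L}$ in every epoch with a failed test. It follows that $n\varepsilon\le\max\{1,2\Gamma_{T/L}\}$ in all epochs.

An epoch contributes at most $3N\varepsilon=3\cdot10^6L\,n\varepsilon$ to $\sum_t\varepsilon_t$, and there are at most $\log_2T$ epochs. Therefore $\widehat R_T\le C(1+\Gamma_{T/L})L\log T$. ∎

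## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

Choose $\varepsilon$ so that $m=\min\{T,1/\psi(\varepsilon)\}$ satisfies $m\varepsilon\ge\Gamma_T/2$. Since $J_{\beta^*}\le12$ on $\mathcal V$, we have $\varepsilon<12$. Let $n=\lfloor m/50\rfloor$. As $\Gamma_T\ge30000$,

$$n\varepsilon\ge\Gamma_T/100-12\ge0.0096\,\Gamma_T\ge288.\tag{8}$$

Below, $\mathbb P_\beta$ is the law of the first $n$ rounds, including the internal randomness of the algorithm.

**Lemma 7.** *Suppose that an algorithm has $\mathbb E_{\beta^*}R_n(\beta^*)\le n\varepsilon$. Then some $v\in\mathcal V$ satisfies*

$$\max_\pm\mathrm{TV}(\mathbb P_{\beta^*},\mathbb P_{\beta^*\pm v})\le\tfrac1{10},\qquad\mathbb P_{\beta^*}\Big(\max_\pm R_n(\beta^*\pm v)\ge\tfrac{n\varepsilon}2\Big)\ge\tfrac9{10}.$$

*Proof.* Define the average policy $p(k\mid X)=\frac1n\sum_{t\le n}\mathbb P_{\beta^*}(a_t=k\mid X_t=X)$. Then $r_{\beta^*}(p)\le\varepsilon$. Since $\psi(\varepsilon)<2/m$, some $v\in\mathcal V$ has

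$$J_{\beta^*}(v)>\varepsilon\qquad\text{and}\qquad\|v\|_p^2<\frac2m\le\frac1{25n}.$$

By the chain rule, $\mathrm{KL}(\mathbb P_{\beta^*}\,\|\,\mathbb P_{\beta^*\pm v})=n\|v\|_p^2/2\le1/50$. Pinsker's inequality gives the first claim.

By (1), $\max_\pm R_n(\beta^*\pm v)\ge\sum_{t\le n}j_{\beta^*}(v;X_t)$ on every trajectory. The summands are i.i.d. in $[0,12]$, with mean above $\varepsilon$. By the multiplicative Chernoff bound, their sum is below $n\varepsilon/2$ with probability at most $e^{-n\varepsilon/96}\le e^{-3}<1/10$. ∎

**Part (a).** If $\mathbb E_{\beta^*}R_n(\beta^*)>n\varepsilon$, take $\beta'=\beta^*$. Otherwise apply Lemma 7. For one of the two choices $\beta'=\beta^*\pm v$, the event $\{R_n(\beta')\ge n\varepsilon/2\}$ has probability at least $0.45$ under $\beta^*$. It therefore has probability at least $0.35$ under $\beta'$. By (8),

$$\mathbb E_{\beta'}R_n(\beta')\ge0.175\,n\varepsilon\ge\Gamma_T/1000.$$

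**Part (b).** Modify the algorithm as follows. As soon as its proposed arm would raise $R_t(\beta^*)$ above $n\varepsilon$, play $\pi^*$ instead, in that round and all later ones. The modified algorithm has $R_n(\beta^*)\le n\varepsilon$ surely. Let $v$ be the direction that Lemma 7 provides for it.

Let $S$ be the event that no switch occurs by round $n$. On $S$ the two algorithms coincide, under every parameter. Define

$$F_\pm=S\cap\big\{\widehat R_n<n\varepsilon/2\le R_n(\beta^*\pm v)\big\}.$$

Honesty gives $\mathbb P_{\beta^*\pm v}(F_\pm)\le0.05$. The first claim of Lemma 7 then gives $\mathbb P_{\beta^*}(F_\pm)\le0.15$. By the second claim,

$$\mathbb P_{\beta^*}\big(S\cap\{\widehat R_n<n\varepsilon/2\}\big)\le0.1+2(0.15)=0.4.$$

Outside $S$, the original algorithm has $R_n(\beta^*)>n\varepsilon$. By honesty at $\beta^*$, the probability that this happens and $\widehat R_n<n\varepsilon/2$ is at most $0.05$.

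So with probability at least $0.55$, the original algorithm reports $\widehat R_T\ge\widehat R_n\ge n\varepsilon/2\ge\Gamma_T/250$. ∎

### D.2 Proof of Proposition 1

**(a)** The construction is of the type used by Foster and Rakhlin (2020) to rule out logarithmic regret. Index the coordinates by $0,\dots,m$. Let $x_1=e_0$ and $x_2=e_I$, with $I$ uniform on $[m]$. Let

$$\Theta=\{\beta_i=e_0/4+e_i/2:\ i\in[m]\}.$$

The two arms always differ in mean by $1/4$.

At $\beta^*=\beta_i$, a nonzero direction in the restricted set has the form $v=c(e_l-e_i)$ with $l\ne i$. It satisfies

$$J_{\beta^*}(v)=\frac{(|c|-1/4)_+}{m}\le\frac{c^2}m=\|v\|_{\pi^*}^2.$$

So the restricted profile is at least $\varepsilon$, and the restricted complexity is at most $1$.

Now run any algorithm against the parameter $e_0/4$. Stop when it has pulled arm 2 a total of $m/2$ times, or at round $T$. Let $E_i$ be the event that it has not pulled arm 2 in a round with $I=i$ by then. At least $m/2$ of these events occur, so some $E_i$ has probability at least $1/2$. It has the same probability under $\beta_i$, because the two environments agree until such a pull.

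Under $\beta_i$, the context $I=i$ appears at least $m/2$ times with probability at least $1-e^{-m/8}\ge3/4$. If this happens and $E_i$ holds, the algorithm errs at least $m/2$ times: either it pulls arm 2 wrongly $m/2$ times, or it misses every round with $I=i$. Its expected regret is therefore at least $\frac14\cdot\frac m8=\sqrt T/32$.

**(b)** Let $x_1=z$ and $x_2=-z$, with $z$ uniform on $\{\pm1\}^d$. Let $\Theta=\{e_1,\dots,e_d\}$. Then

$$j_{\beta^*}(v;X)=(|z^\top v|-1)_+\le(z^\top v)^2/4,$$

and $\|v\|_p^2=\mathbb E(z^\top v)^2$ for every policy. Hence $\psi(\varepsilon)\ge4\varepsilon$ and $\Gamma_T\le1/4$.

Draw $\beta^*$ uniformly from $\Theta$, and let $\mu\in\mathbb R^d$ be the posterior after $t$ rounds. Each round reveals at most $1/2$ nat, so Fano's inequality gives $\mathbb E\max_i\mu_i\le(t/2+1)/\log d$. The expected regret in the next round is at least

$$1-\mathbb E|z^\top\mu|\ \ge\ 1-\mathbb E\|\mu\|_2\ \ge\ 1-\sqrt{\mathbb E\max_i\mu_i}.$$

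This is at least $1/2$ whenever $t\le\frac12\log d-2$. Summing over these rounds gives the claim. ∎
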